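\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the characterisation of social optimum in the
congested common-lines problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To assess a public transport system, one needs to know how its passengers
would be distributed if they cooperated. For the common-lines problem with
flow-dependent frequencies, Orlando, Degano and Lotito showed that this social
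optimum follows a threshold rule on the in-vehicle travel times. In this work,
we give a short, self-contained proof of their theorem. We bound the social
cost from below by a strictly convex function of one variable, the total
waiting time, and obtain the rule as the case of equality. The proof uses no
Karush--Kuhn--Tucker conditions, no induction on the lines and no second
derivatives, and it needs neither a formula for the threshold nor its
continuity. Equal travel times and infinite saturation flows require no
separate treatment.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Common-lines problem; Social
optimum; Effective frequency; Transit assignment}

\section{Introduction}

In a congested public transport system, the choices of each passenger affect
the service that the others receive. Those who wait for a fast line fill its
vehicles and lengthen the queue at the stop, while a slower line may run with
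spare capacity. The assignment produced by selfish users (Wardrop equilibrium)
can therefore cost more than the one that minimises total time (social
optimum). The ratio of these costs is the price of anarchy, and computing it
requires a description of both assignments.

The basic model for this choice is the common-lines problem of Chriqui and
Robillard \cite{CR}, where a passenger fixes a set of acceptable lines and
leaves on whichever comes first. Spiess and Florian \cite{SF} extended it to
networks with constant frequencies. Cominetti and Correa \cite{CC} let the
frequencies decrease with the flow and described the equilibrium line flows by
a threshold rule, and Cepeda, Cominetti and Florian \cite{CCF} expressed the
network equilibrium as an optimisation problem. The threshold rule for the
social optimum is due to Orlando, Degano and Lotito \cite[Theorem~3.3]{ODL}.

Their proof, the only one we know of, has three stages. A linear programme in
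the strategy flows is first solved by eliminating one line at a time. The
Karush--Kuhn--Tucker conditions, with $2n+1$ multipliers for $n$ lines, are
then applied to the resulting problem in the line flows. Finally, the threshold
$\bar\lambda$ is studied as a function of a parameter $\alpha$. It is shown to
be increasing, computed piece by piece with the help of an appendix, and shown
to be continuous where the pieces meet.

Our aim is to prove the same theorem more simply. We replace the elimination by
a product formula, and the optimality conditions by the one-line estimate
\eqref{eq:key}, which gives existence, necessity and sufficiency together. The
study of $\bar\lambda$ is not needed, because the theorem only involves the
signs of the differences between $\bar\lambda$ and the travel times, and these
can be read from the equation that defines it. No earlier result on the model
is used.

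Several ingredients come from the works above. Taking the total waiting time as
a variable that bounds each line flow is the idea of \cite{SF}, where
optimality is also certified by duality. The functions $w_i$ below are those of
\cite{CC}, and the largest ratio of flow to frequency appears as a waiting cost
in \cite{CCF}. The functions $\psi_\alpha$, $\bar\lambda$, $\hat x$ and
$\check x$, the levels $\alpha_k$, and the use of monotonicity to locate
$\alpha_x$ are taken from \cite{ODL}. The estimate \eqref{eq:key} is an
instance of weak Lagrangian duality, which we check directly. Our contribution
is the shorter argument.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:SO} contains
the whole proof. In Section~\ref{sec:poa} we deduce the optimal cost and
compute the price of anarchy in an example. Section~\ref{sec:end} concludes.

\section{The common-lines problem}\label{sec:model}

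We use the model of \cite{CC,ODL}. An origin is joined to a destination by the
lines $A=\{1,\dots,n\}$, with in-vehicle travel times
$0\le t_1\le\dots\le t_n$. Line $i$ has a saturation flow
$\bar v_i\in(0,\infty]$ and an effective frequency
$f_i:[0,\bar v_i)\to(0,\infty)$, which is continuous, decreasing, and tends to
$0$ at $\bar v_i$. The map $v_i\mapsto v_i/f_i(v_i)$ is then an increasing
bijection from $[0,\bar v_i)$ to $[0,\infty)$. Its inverse $w_i$ is continuous
and strictly increasing, with $w_i(0)=0$ and $w_i(\alpha)\to\bar v_i$ as
$\alpha\to\infty$.

A \emph{strategy} is a non-empty subset of $A$, and $\mathcal S$ is the set of
strategies. The demand $x>0$ is divided into strategy flows $h_s\ge0$ with
$\sum_{s\in\mathcal S}h_s=x$. Within a strategy, lines are boarded in
proportion to their frequencies, so the line flows $v_i\in[0,\bar v_i)$ satisfy
\begin{equation}\label{eq:flows}
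 v_i=\sum_{s\ni i}h_s\,\frac{f_i(v_i)}{\sum_{j\in s}f_j(v_j)},\qquad i\in A.
\end{equation}
We call such a pair $(h,v)$ an \emph{assignment}. The expected transit time of
strategy $s$ and the social cost of the assignment are
\[
 T_s(v)=\frac{1+\sum_{i\in s}t_if_i(v_i)}{\sum_{i\in s}f_i(v_i)},
 \qquad
 SC=\sum_{s\in\mathcal S}h_sT_s(v).
\]

\begin{definition}
An assignment is a \emph{Wardrop equilibrium} if every strategy with $h_s>0$
minimises $T_s(v)$ over $\mathcal S$. It is a \emph{social optimum} if it
minimises $SC$ among all assignments with demand $x$.
\end{definition}

In \cite{ODL} the minimum is taken over $h$, with $v=v(h)$ the solution of
\eqref{eq:flows}. This is the same problem, and working with pairs spares us
from solving that system.

\section{Existence and characterisation of social optimum}\label{sec:SO}

We begin by separating waiting time from time in the vehicle. The waiting time
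accumulated by the users of strategy $s$, and the total waiting time, are
\[
 y_s=\frac{h_s}{\sum_{j\in s}f_j(v_j)},\qquad W=\sum_{s\in\mathcal S}y_s>0.
\]
In these variables, \eqref{eq:flows} reads
\begin{equation}\label{eq:y}
 \frac{v_i}{f_i(v_i)}=\sum_{s\ni i}y_s,\qquad i\in A.
\end{equation}
The first lemma takes the place of \cite[Theorem~3.1]{ODL}.

\begin{lemma}\label{lem:wait}
Every assignment satisfies $SC=W+\sum_i t_iv_i$ and $v_i\le w_i(W)$ for all
$i$. Conversely, every $v$ with $0\le v_i<\bar v_i$ and $\sum_i v_i=x$ belongs
to an assignment with $W=\max_i v_i/f_i(v_i)$.
\end{lemma}

\begin{proof}
Summing $h_sT_s(v)=y_s+y_s\sum_{i\in s}t_if_i(v_i)$ over $s$ and using
\eqref{eq:y} gives the cost. Equation \eqref{eq:y} also gives
$v_i/f_i(v_i)\le W$, that is, $v_i\le w_i(W)$.

For the converse, let $M=\max_i v_i/f_i(v_i)>0$, write $v_i/f_i(v_i)=Mp_i$ with
$p_i\in[0,1]$, and set
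\[
 y_s=M\prod_{i\in s}p_i\prod_{i\notin s}(1-p_i).
\]
Thus $y_s/M$ is the probability of obtaining $s$ when each line $i$ is chosen
independently with probability $p_i$. Some $p_i$ equals $1$, so the empty set
has probability zero. Hence $\sum_{s\in\mathcal S}y_s=M$ and
$\sum_{s\ni i}y_s=Mp_i$, which is \eqref{eq:y}. The flows
$h_s=y_s\sum_{j\in s}f_j(v_j)$ therefore satisfy \eqref{eq:flows}, and summing
\eqref{eq:flows} over $i$ gives $\sum_s h_s=x$.
\end{proof}

From now on, we assume that each $w_i$ is strictly concave and of class $C^1$
on $(0,\infty)$; in \cite{ODL} it is strictly concave and of class $C^2$. Then
$w_i'$ is continuous and strictly decreasing. Since $w_i$ is concave and
increases strictly from $w_i(0)=0$,
\begin{equation}\label{eq:decay}
 0<w_i'(\alpha)\le\frac{w_i(\alpha)}{\alpha}=f_i(w_i(\alpha))
 \longrightarrow0\qquad(\alpha\to\infty).
\end{equation}
For $\alpha>0$, and with $z_+=\max(z,0)$, put
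\[
 \psi_\alpha(\lambda)=\sum_{i=1}^n(\lambda-t_i)_+\,w_i'(\alpha).
\]
This function of $\lambda$ vanishes up to $t_1$ and then increases continuously
and strictly to infinity. It therefore takes the value $1$ at a single point
$\bar\lambda(\alpha)>t_1$. Define
\[
 \hat x(\alpha)=\sum_{i:\,t_i<\bar\lambda(\alpha)}w_i(\alpha),
 \qquad
 \check x(\alpha)=\sum_{i:\,t_i\le\bar\lambda(\alpha)}w_i(\alpha).
\]

\begin{lemma}\label{lem:alpha}
For each $x\in(0,\sum_i\bar v_i)$, exactly one $\alpha_x>0$ satisfies
$\hat x(\alpha_x)\le x\le\check x(\alpha_x)$.
\end{lemma}

\begin{proof}
Fix a line $k$. By \eqref{eq:decay}, the function
$\alpha\mapsto\psi_\alpha(t_k)$ either vanishes identically or decreases
continuously and strictly to $0$. Let $\alpha_k$ be the point where it equals
$1$, or $\alpha_k=0$ if it is always below $1$. In particular, $\alpha_1=0$.
For every $\alpha>0$,
\begin{equation}\label{eq:sign}
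 \sgn\bigl(\bar\lambda(\alpha)-t_k\bigr)
 =\sgn\bigl(1-\psi_\alpha(t_k)\bigr)=\sgn(\alpha-\alpha_k),
\end{equation}
and so
\[
 \hat x(\alpha)=\sum_{i:\,\alpha_i<\alpha}w_i(\alpha),
 \qquad
 \check x(\alpha)=\sum_{i:\,\alpha_i\le\alpha}w_i(\alpha).
\]
Thus $\check x$ increases from $0$ to $\sum_i\bar v_i$, is right-continuous,
and has left limits $\hat x$. It follows that
$\alpha_x=\inf\{\alpha>0:\check x(\alpha)\ge x\}$ lies in $(0,\infty)$ and is a
solution. There is no other, since $\check x(\alpha)<\hat x(\beta)$ whenever
$\alpha<\beta$.
\end{proof}

We can now prove the theorem of Orlando, Degano and Lotito.

\begin{theorem}\label{thm:main}
Suppose that every $w_i$ is strictly concave and of class $C^1$ on
$(0,\infty)$, and that $0<x<\sum_i\bar v_i$. Then a social optimum exists. With
$\alpha_x$ as in Lemma~\ref{lem:alpha}, a vector $v$ is the line-flow vector of
a social optimum if and only if $\sum_i v_i=x$ and
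\begin{equation}\label{eq:rule}
 \begin{cases}
  v_i=0 & \text{if } t_i>\bar\lambda(\alpha_x),\\
  v_i=w_i(\alpha_x) & \text{if } t_i<\bar\lambda(\alpha_x),\\
  0\le v_i\le w_i(\alpha_x) & \text{if } t_i=\bar\lambda(\alpha_x).
 \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Write $\lambda=\bar\lambda(\alpha_x)$ and
\[
 G(\alpha)=\alpha-\sum_{i=1}^n(\lambda-t_i)_+\,w_i(\alpha).
\]
This function is strictly convex because $\lambda>t_1$, and
$G'(\alpha_x)=1-\psi_{\alpha_x}(\lambda)=0$. Hence $\alpha_x$ is its only
minimiser. By Lemma~\ref{lem:wait}, every assignment has $0\le v_i\le w_i(W)$,
and therefore
\begin{equation}\label{eq:key}
 SC-\lambda x\;=\;W+\sum_{i=1}^n(t_i-\lambda)v_i\;\ge\;G(W)\;\ge\;G(\alpha_x).
\end{equation}
The first inequality holds term by term. It is an equality exactly when $v_i=0$
for $t_i>\lambda$ and $v_i=w_i(W)$ for $t_i<\lambda$. The second is an equality
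exactly when $W=\alpha_x$. So an assignment attains the bound if and only if
$W=\alpha_x$ and \eqref{eq:rule} holds.

Vectors with sum $x$ that satisfy \eqref{eq:rule} exist, because
$\hat x(\alpha_x)\le x\le\check x(\alpha_x)$. Each of them has
$\max_i v_i/f_i(v_i)=\alpha_x$, the maximum being reached at $i=1$. By
Lemma~\ref{lem:wait}, each belongs to an assignment with $W=\alpha_x$, which
attains the bound and is therefore optimal. Since the bound is attained, every
social optimum attains it, and so satisfies \eqref{eq:rule}.
\end{proof}

The case of equality also tells us which strategies are used, and gives the
uniqueness statement that accompanies the theorem in \cite{ODL}.

\begin{corollary}\label{cor:strategies}
Under the hypotheses of Theorem~\ref{thm:main}, let
$\hat s=\{i:t_i<\bar\lambda(\alpha_x)\}$ and
$\check s=\{i:t_i\le\bar\lambda(\alpha_x)\}$. A social optimum only uses
strategies with $\hat s\subseteq s\subseteq\check s$. If
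$\check s\setminus\hat s$ has at most one element, both the optimal line flows
and the optimal strategy flows are unique.
\end{corollary}

\begin{proof}
At an optimum, \eqref{eq:y} gives $\sum_{s\ni i}y_s=\alpha_x=\sum_s y_s$ for
$i\in\hat s$, and $\sum_{s\ni i}y_s=0$ for $i\notin\check s$. This proves the
inclusions. If $\check s\setminus\hat s$ has at most one element, then
\eqref{eq:rule} and $\sum_i v_i=x$ determine $v$. When $\check s=\hat s$, all
the demand uses $\hat s$. When $\check s\setminus\hat s=\{k\}$, we have
$y_{\check s}=v_k/f_k(v_k)$ and $y_{\hat s}=\alpha_x-y_{\check s}$, which
determine $h$.
\end{proof}

\begin{remark}
In \cite{ODL}, $\bar\lambda$ is defined as here, but the theorem refers to its
piecewise expression. This expression is immediate from \eqref{eq:sign}. With
$\alpha_{n+1}=\infty$, we have $\bar\lambda(\alpha_k)=t_k$ when $\alpha_k>0$,
and
\[
 \bar\lambda(\alpha)
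 =\frac{1+\sum_{i\le k}t_iw_i'(\alpha)}{\sum_{i\le k}w_i'(\alpha)}
 \qquad\text{for }\alpha_k<\alpha<\alpha_{k+1},
\]
because on that interval the lines with $t_i<\bar\lambda(\alpha)$ are
$1,\dots,k$. Theorem~\ref{thm:main} thus contains \cite[Theorem~3.3]{ODL}.
\end{remark}

\section{Price of anarchy}\label{sec:poa}

The price of anarchy is $PoA=WSC/OSC$, where $WSC$ is the social cost at a
Wardrop equilibrium and $OSC$ is the optimal social cost. Since the bound in
\eqref{eq:key} is attained, a single formula gives the denominator for any
number of lines and any demand below saturation:
\begin{equation}\label{eq:osc}
 OSC=\bar\lambda(\alpha_x)\,x+\alpha_x
 -\sum_{i=1}^n\bigl(\bar\lambda(\alpha_x)-t_i\bigr)_+\,w_i(\alpha_x).
\end{equation}

As an example, take $f_i(v_i)=\mu_i-v_i$, which is the Poisson model of
\cite{CC} with arrival rates $\mu_i$ and unit capacity. Then
$w_i(\alpha)=\mu_i\alpha/(1+\alpha)$ is strictly concave, and
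\[
 \psi_\alpha(t_k)=\frac{D_k}{(1+\alpha)^2},\qquad
 \alpha_k=\bigl(\sqrt{D_k}-1\bigr)_+,\qquad
 \text{where } D_k=\sum_{i=1}^n(t_k-t_i)_+\,\mu_i .
\]
We use the travel times $t=(1/4,1/2)$ and rates $\mu=(16,10)$ of \cite{ODL},
with demand $x=10$. Here $\alpha_2=1$, $\hat x(1)=8$ and $\check x(1)=13$, so
$\alpha_x=1$ and $\bar\lambda(\alpha_x)=1/2$. Theorem~\ref{thm:main},
Corollary~\ref{cor:strategies} and \eqref{eq:osc} give
\[
 v=(8,2),\qquad h_{\{1\}}=6,\qquad h_{\{1,2\}}=4,\qquad OSC=4.
\]
If instead everyone waits for line $1$, then $T_{\{1\}}=5/12$ is smaller than
$T_{\{1,2\}}=15/32$ and $T_{\{2\}}=3/5$. That assignment is an equilibrium,
with $WSC=25/6$ and $PoA=25/24$.

\section{Conclusions}\label{sec:end}

We have derived the characterisation of the social optimum in \cite{ODL}
directly from the model. The total waiting time bounds the flow on every line,
so the social cost is bounded below by a convex function of that one number.
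The assignments that attain the minimum of this bound are the social optima,
and their line flows, strategies and cost follow from the case of equality.
Like the original theorem, the argument concerns a single origin and
destination joined by parallel lines, with strictly concave functions $w_i$.
Networks with intermediate stops remain outside its scope.

\end{document}
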